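\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\SINAD}{\mathrm{SINAD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Per-User Performance Analysis of Antenna Selection and Post-Processed Precoding in Gaussian Massive MISO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies downlink precoders that solve a box-constrained least squares problem with $\ell_1$ and $\ell_2$ penalties and then post-process the solution, for instance by thresholding it to select antennas. The channel is real with independent Gaussian entries, the symbols are binary, and the number of users is proportional to the number $n$ of antennas. Earlier analyses give the limiting histogram of the received signals across users. We prove that, for a typical fixed channel, every user individually receives its symbol with the same asymptotic gain and the same Gaussian distortion. The Wasserstein error of the worst user is $O(n^{-1/2}\log^{3/2}n)$ in mean square. When the gain is non-zero, the exponent $1/2$ is optimal. The result covers thresholding, selection of the strongest antennas, and every bounded odd measurable entry-wise rule. It proves the conjecture of Ma, Kammoun, Alouini and Al-Naffouri that their lower bound on the average signal-to-noise-and-distortion ratio is tight. We also give a non-asymptotic Gaussian description of the whole received vector for arbitrary measurable post-processing, with no continuity or separability assumption.
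\end{abstract}

\section{Introduction}
\IEEEPARstart{H}{ardware} constraints often prevent a massive multiple-input single-output (MISO) transmitter from sending the output of its precoder. There may be fewer radio frequency (RF) chains than antennas, or the converters may have low resolution. A common remedy is to solve a convex precoding problem and then modify the solution until it is feasible. The modified vector depends on the channel and satisfies no optimality condition, which makes its performance difficult to predict.

Ma, Kammoun, Alouini and Al-Naffouri \cite{ma1} overcame this difficulty for antenna selection. They threshold the solution of a box-constrained $\ell_1$-regularized problem. Using a new Gaussian min-max theorem, they show that the empirical distribution of the noise-free received signals and the symbols converges to that of a scalar Gaussian channel \cite[Theorem 7]{ma1}. They later treated one-bit quantization of the box-constrained precoder \cite{ma2}, where a squared Wasserstein error of order $\epsilon$ has probability at most $C\epsilon^{-3}e^{-cn\epsilon^6}$. Wu, Ma, Liu and Clerckx \cite{wu1} used approximate message passing to prove almost sure convergence for a related strongly convex problem, followed by any piecewise differentiable entry-wise map with bounded derivative and no break point at the box boundary. Quantized linear precoders are studied in \cite{wu2,zhang}.

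The theorems of \cite{ma1,ma2,wu1} describe the population of users during one symbol period. They do not describe what a given user experiences during a coherence block, in which the channel is frozen and only the symbols change. For this reason, \cite{ma1} and \cite{ma2} obtain only a Jensen lower bound on the average signal-to-noise-and-distortion ratio (SINAD). Both papers conjecture that the bound is tight, and \cite[Section III-B]{ma1} explains why min-max arguments seem unable to prove it. Per-user results are classical for linear precoders such as regularized zero-forcing \cite{wagner}, where an explicit formula is available.

In this paper, we work under the assumptions of \cite{ma1}: a real Gaussian channel with independent entries, BPSK symbols, and proportional dimensions. We strengthen its main theorem in three ways. First, and this is our main result, the Gaussian limit holds \emph{conditionally on the channel and simultaneously for all users}, with a mean-square rate of $n^{-1/2}\log^{3/2}n$ (Theorem \ref{th:main}). This is proved for sign-symmetric post-processing of bounded power whose two summary statistics concentrate, a class containing the precoders analyzed in \cite{ma1}. It determines the SINAD and bit error rate (BER) of every user and settles the conjecture. Second, the rate is optimal up to the logarithmic factor whenever the useful gain is non-zero (Theorem \ref{th:lower}). Third, the received vector admits a Gaussian description for \emph{every} measurable post-processing map, with tail $n^Ce^{-cn\epsilon^2}$ and constants independent of the map (Theorem \ref{th:vector}).

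Our proofs build on several known ideas. We bound the density of the optimizer by a Kac--Rice computation. This method was applied to empirical risk minimization in \cite{maillard,asgari}, at exponential precision; here we need polynomial precision, a non-smooth penalty and arbitrary Borel events. Conditioning a Gaussian matrix on optimality conditions appears in \cite{cad}. Our stability argument without strong convexity follows the analyses of the Lasso in \cite{bayati,miolane}. The use of two independent samples to study a conditional law comes from the theory of typical projections \cite{sudakov,df}, in which symmetry is known to improve rates \cite{bcg}. An extra argument is needed here because the distribution of BPSK symbols is not rotation invariant.

Section \ref{sec:model} describes the model. Section \ref{sec:vector} treats the received vector and Section \ref{sec:user} the individual users. Section \ref{sec:concl} concludes, and the appendices contain the proofs.

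\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The projection onto the column space of $X$ is $P_X$, and $P_X^\perp=I-P_X$. The variable $G$ is standard Gaussian, $Q(t)=\PP[G>t]$, and $\W_p$ is the Wasserstein distance. The letters $C,c$ denote positive constants that may change between lines and do not depend on $n\ge2$ or $\epsilon$. For $\epsilon\in(0,1]$, an event is \emph{$\epsilon$-likely} if its probability is at least $1-n^Ce^{-cn\epsilon^2}$. When proving such a bound, we may assume that $n$ is large and that $n^{-1/2}\le\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$.

\section{System model}\label{sec:model}
A base station with $n$ antennas serves $m$ single-antenna users. It transmits $q\in\R^n$, and user $i$ receives
$$y_i=e_i+z_i,\qquad e=Hq,$$
where $z_i\sim\N(0,\sigma^2)$ and $\sigma>0$. As in \cite{ma1}, we call $e$ the distortion vector. The symbol vector $s$ is uniform on $\{\pm1\}^m$. The channel, symbols and noise are independent, and $\E_s$ denotes expectation over the symbols with $H$ fixed.

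Given $\rho,P>0$, put $d=\sqrt\rho\,s$. The $\ell_1$-norm precoder is
\begin{equation}\label{eq:prec}
\hat x\in\argmin_{x\in\R^n}\ \frac12\|Hx-d\|^2+\sum_{j=1}^nf(x_j),\qquad
f(x)=\begin{cases}\frac{\lambda_2}2x^2+\frac{\lambda_1}2|x|,&|x|\le\sqrt P,\\+\infty,&|x|>\sqrt P.\end{cases}
\end{equation}
If there are several minimizers, we take the one of least norm. The following assumptions are those of \cite{ma1} and hold throughout the paper.

\begin{assumption}\label{a1} The ratio $\delta=m/n$ is fixed.\end{assumption}
\begin{assumption}\label{a2} The entries of $H$ are independent $\N(0,1/n)$ variables.\end{assumption}
\begin{assumption}\label{a3} The constants $\lambda_1,\lambda_2$ are non-negative. If both vanish, then $\delta\ge1$.\end{assumption}

\noindent{\bf Per-user SINAD.} When the receivers use a common scaling $\omega>0$, we set
$$\SINAD_i=\frac1{\E_s(\omega e_i-s_i)^2+\omega^2\sigma^2}.$$
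Let $\overline{\SINAD}$ be the arithmetic mean of these $m$ numbers. The lower bound $\overline{\SINAD}_{lb}$ studied in \cite{ma1} is their harmonic mean.

\noindent{\bf Per-user BER.} We set $\mathrm{BER}_i=\PP[\mathrm{sign}(y_i)\ne s_i\mid H]=\E_sQ(s_ie_i/\sigma)$. Both metrics are random through $H$.

\section{Precoding with arbitrary post-processing}\label{sec:vector}
\subsection{The fixed-point problem and the post-processing map}
Consider the equations in $\tau,\nu>0$
\begin{equation}\label{eq:fp}
\delta\tau^2=\rho+\E\eta(G)^2,\qquad \nu=\delta\tau-\E[G\eta(G)],\qquad
\eta(h)=\argmin_x\Big\{\frac{\nu}{2\tau}x^2-\nu hx+f(x)\Big\}.
\end{equation}
They have a unique solution $(\tau^\star,\nu^\star)$. This is \cite[Proposition 1]{ma1} with $\beta^\star=2\nu^\star$, and it also follows from Appendix \ref{app:one}. From now on, $\eta$ refers to this solution and acts entry-wise. With $\kappa^\star=\nu^\star/\tau^\star$, define
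\begin{equation}\label{eq:field}
r=d-H\hat x,\qquad v=H^Tr,\qquad \hat h=(v+\kappa^\star\hat x)/\nu^\star .
\end{equation}
The optimality conditions $v_j\in\partial f(\hat x_j)$ say exactly that $\hat x=\eta(\hat h)$. We transmit
$$q=T(\hat h)$$
for a Borel map $T:\R^n\to\R^n$. This includes every Borel function of $\hat x$. Two statistics of $T$ will govern the performance:
\begin{equation}\label{eq:ab}
a(h)=\frac{h^TT(h)}{n\delta\tau^\star},\qquad b(h)=\frac{\|T(h)-a(h)\eta(h)\|}{\sqrt n}.
\end{equation}

\subsection{Analysis of the distortion vector}
\begin{theorem}[Gaussian description for every map]\label{th:vector}
Under Assumptions \ref{a1}--\ref{a3}, let $T$ be any Borel map. On an enlarged probability space there is a vector $g\sim\N(0,I_m)$, independent of $(s,\hat h)$, such that for all $\epsilon\in(0,1]$,
$$\PP\Big[\big\|e-\sqrt\rho\,a(\hat h)s-b(\hat h)g\big\|>\epsilon\|q\|\Big]\le n^Ce^{-cn\epsilon^2}.$$
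The constants depend only on $\rho,\delta,\lambda_1,\lambda_2,P$.
\end{theorem}
\begin{proof}See Appendix \ref{app:vector}.\end{proof}

Deterministic limits require a restriction on $T$. The following conditions involve only a standard Gaussian input, and not the optimization problem.

\begin{definition}\label{def:adm}
A sequence of Borel maps $T=T_n$ is \emph{admissible} if there are constants $L,b^\star>0$ and $a^\star\in\R$ such that:
\begin{enumerate}
\item $T(Sh)=ST(h)$ for every diagonal matrix $S$ with diagonal entries $\pm1$;
\item $\|T(h)\|^2\le Ln$ for all $h$;
\item for $h\sim\N(0,I_n)$ and $\epsilon\in(0,1]$, $\ \PP[\,|a(h)-a^\star|+|b(h)-b^\star|>\epsilon\,]\le n^Le^{-n\epsilon^2/L}$.
\end{enumerate}
In statements about admissible maps, constants may also depend on $L,a^\star,b^\star$ and $\sigma$.
\end{definition}

\noindent{\bf Entry-wise rules.} Let $T$ apply to each entry a bounded odd Borel function $\mathsf t$ that is not almost everywhere zero. By Hoeffding's inequality for sub-Gaussian sums, $T$ is admissible with
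\begin{equation}\label{eq:abstar}
a^\star=\frac{\E[G\,\mathsf t(G)]}{\delta\tau^\star},\qquad (b^\star)^2=\E\big(\mathsf t(G)-a^\star\eta(G)\big)^2 .
\end{equation}
Here $b^\star>0$: if $\mathsf t=a^\star\eta$ almost everywhere, then \eqref{eq:fp} gives $a^\star\nu^\star=0$. Every odd quantizer of $\hat x$ is covered. The thresholded precoder of \cite{ma1} corresponds to $\mathsf t=\eta\,\mathbf 1_{\{|\eta|\ge t_x\}}$ with $t_x\in[0,\sqrt P]$. In that case $a^\star=-\theta^\star>0$ in the notation of \cite{ma1}, and $(b^\star)^2$ is the variance in \cite[Theorem 7]{ma1}.

\noindent{\bf Selection of the strongest antennas.} Fix $t_x\in(0,\sqrt P)$ and keep the $\lfloor n\PP[|\eta(G)|\ge t_x]\rfloor$ entries of $\eta(h)$ of largest magnitude, breaking ties by index. For Gaussian $h$, it is $\epsilon$-likely that this rule differs from thresholding in $O(n\epsilon)$ positions, none of them saturated at $\pm\sqrt P$. At these positions $h_j$ is bounded. The rule is therefore admissible, with the same $a^\star,b^\star$ as thresholding.

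Let $\hat\mu(e,s)$ be the empirical distribution of the pairs $(e_i,s_i)$. Let $\mu^\star$ be the law of $(\sqrt\rho\,a^\star S+b^\star G,S)$, where $S$ is a uniform sign independent of $G$.

\begin{corollary}[Empirical distribution]\label{cor:emp}
For admissible $T$ and $\epsilon\in(0,1]$,
$\ \PP[\W_2^2(\hat\mu(e,s),\mu^\star)\ge\epsilon]\le n^Ce^{-cn\epsilon^2}$.
\end{corollary}
\begin{proof}See Appendix \ref{app:vector}.\end{proof}

This contains \cite[Theorem 7]{ma1}. The order $n\epsilon^2$ of the exponent cannot be improved, since $\W_2^2(\hat\mu(e,s),\mu^\star)\ge2|m^{-1}\sum_is_i|$.

\section{Per-user performance for a fixed channel}\label{sec:user}
\subsection{Motivation}
Corollary \ref{cor:emp} is compatible with two very different situations. In the first, each user sees a fresh Gaussian distortion at every symbol. In the second, $s_ie_i$ is constant during a coherence block and merely varies from user to user in a Gaussian way. The histograms coincide, but in the second situation some users have a BER above $1/2$ for the entire block.

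To distinguish them, let $\mu_i$ be the conditional law of $s_ie_i$ given $H$. For admissible $T$, the vector $e$ is an odd function of $s$. Hence $s_ie_i$ is independent of $s_i$ given $H$, and $\mu_i$ determines the conditional law of $(e_i,s_i)$. Put
$$b_i^2=\E_s(e_i-\sqrt\rho\,a^\star s_i)^2,\qquad \N^\star=\N\big(\sqrt\rho\,a^\star,(b^\star)^2\big).$$

\subsection{Performance characterization of every user}
\begin{theorem}[Distributional characterization of every user]\label{th:main}
Under Assumptions \ref{a1}--\ref{a3}, for admissible $T$,
$$\E\Big[\max_{1\le i\le m}\big(\W_1(\mu_i,\N^\star)+|b_i-b^\star|\big)^2\Big]\le\frac{C\log^3n}{n}.$$
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\begin{theorem}[Optimality of the exponent]\label{th:lower}
Under the same assumptions,
$$\liminf_{n\to\infty}\ n\,\E\,\W_1(\mu_1,\N^\star)^2\ge2\rho\Big(\frac{\kappa^\star a^\star}{\delta}\Big)^2 .$$
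\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

\begin{corollary}[SINAD, BER and tightness of the lower bound]\label{cor:sinad}
Let $T$ be admissible with $a^\star>0$. Take $\omega=1/(\sqrt\rho\,a^\star)$ and put $\SINAD^\star=\rho(a^\star)^2/((b^\star)^2+\sigma^2)$. Then
$$\E\max_i\big(\SINAD_i-\SINAD^\star\big)^2+\E\max_i\big(\mathrm{BER}_i-Q(\sqrt{\SINAD^\star})\big)^2\le\frac{C\log^3n}n,$$
$$0\le\E\big[\overline{\SINAD}-\overline{\SINAD}_{lb}\big]\le\frac{C\log^3n}n .$$
\end{corollary}
\begin{proof}
Both $\SINAD_i=\rho(a^\star)^2/(b_i^2+\sigma^2)$ and its square root are Lipschitz functions of $b_i$. The function $Q(\cdot/\sigma)$ is Lipschitz and has mean $Q(\sqrt{\SINAD^\star})$ under $\N^\star$. Theorem \ref{th:main} thus gives the first bound. Let $l$ and $u$ be the smallest and largest $\SINAD_i$. Averaging the inequality $x+lu/x\le l+u$, valid on $[l,u]$, gives
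$$\overline{\SINAD}-\overline{\SINAD}_{lb}\le l+u-lu/\overline{\SINAD}_{lb}-\overline{\SINAD}_{lb}\le(\sqrt u-\sqrt l)^2\le C\max_i(b_i-b^\star)^2 .$$
Taking expectations proves the second bound.
\end{proof}

\section{Conclusion}\label{sec:concl}
For real Gaussian channels, BPSK symbols and admissible post-processing, the scalar Gaussian channel describes each user of a typical channel realization. The asymptotic formulas used in \cite{ma1} to tune the threshold and the regularization therefore also give the limiting SINAD and BER of the worst user. We have not closed the logarithmic gap between Theorems \ref{th:main} and \ref{th:lower}. Correlated, complex and non-Gaussian channels are outside the scope of these proofs.

\appendices
\section{A Gaussian comparison theorem for the precoder solution}\label{app:comp}
We use without comment the Hoeffding and Bernstein inequalities, concentration of Lipschitz functions on Gaussian space and on the sphere, and the standard bounds on the extreme singular values of Gaussian matrices \cite{vershynin}. Throughout, $W$ is an independent copy of $H$.

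\subsection{Statement and organization of the proof}
Let $k\in\{1,2\}$. Apply the precoder to $k$ independent symbol vectors with the same channel. Collect the resulting vectors $d,\hat x,r,v,\hat h$ as the columns of $D,X,R,V,\hat h$. Put
$$\alpha^\star=\sqrt{\E\eta(G)^2},\qquad\chi^\star=\frac\delta{\kappa^\star}-1,\qquad \hat g=\frac{D-(1+\chi^\star)R}{\alpha^\star},\qquad H^\perp=P_R^\perp HP_X^\perp .$$
By \eqref{eq:fp},
\begin{equation}\label{eq:rel}
\delta(\tau^\star)^2=\rho+(\alpha^\star)^2,\qquad\E[G\eta(G)]=\chi^\star\nu^\star,\qquad\delta\tau^\star=(1+\chi^\star)\nu^\star .
\end{equation}
Let $\mathcal G_\epsilon$ be the event that, with an error of at most $\epsilon$ in each entry,
$$\frac1n[\hat h,X]^T[\hat h,X]\approx\begin{pmatrix}I_k&\chi^\star\nu^\star I_k\\\chi^\star\nu^\star I_k&(\alpha^\star)^2I_k\end{pmatrix},\qquad
\frac1m[D,\hat g]^T[D,\hat g]\approx\begin{pmatrix}\rho I_k&0\\0&I_k\end{pmatrix}.$$

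\begin{theorem}\label{th:comp}
Let $k\in\{1,2\}$.

(a) The event $\mathcal G_\epsilon$ is $\epsilon$-likely.

(b) Let $E$ be a Borel set and $\varpi$ a Borel function such that
$$\PP_W\big[(D,h,R,P_R^\perp WP_{\eta(h)}^\perp)\in E\big]\le\varpi(h)$$
for all fixed $D\in\{\pm\sqrt\rho\}^{m\times k}$, $h\in\R^{n\times k}$ and $R\in\R^{m\times k}$. Let $\bar\varpi$ be the mean of $\varpi(h)$ for standard Gaussian $h$. Then
$$\PP\big[(D,\hat h,R,H^\perp)\in E\big]\le n^C(\bar\varpi^{\,c}+e^{-cn}),$$
with constants independent of $E$ and $\varpi$.
\end{theorem}

Thus, to show that an event is $\epsilon$-likely, one may treat $\hat h$ as standard Gaussian and $H^\perp$ as freshly drawn. After some elementary bounds, we compare the density of the solution with a Gaussian density. We then prove the theorem for $k=1$ and use that case to prove it for $k=2$.

\subsection{Preliminaries}
\begin{lemma}\label{lem:pre}
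(i) For any targets $d,d'\in\R^m$, the corresponding solutions satisfy
$$\|r-r'\|^2+\|H(\hat x-\hat x')\|^2\le\|d-d'\|^2,\qquad\lambda_2\|\hat x-\hat x'\|\le\|v-v'\|.$$
In particular, $\|r\|\le\|d\|$.

(ii) The minimizer in \eqref{eq:prec} is almost surely unique.

(iii) For some constant $K$, with probability at least $1-Ce^{-cn}$, we have $\|H\|\le K$ and $\|\hat x\|^2,\|r\|^2\ge n/K$.
\end{lemma}
\begin{proof}
(i) Monotonicity of $\partial f$ gives $\lambda_2\|\hat x-\hat x'\|^2\le(\hat x-\hat x')^T(v-v')=(r-r')^TH(\hat x-\hat x')$. Now use $d-d'=r-r'+H(\hat x-\hat x')$.

(ii) The objective is almost surely strictly convex if $\lambda_2>0$ or $\delta\ge1$. Otherwise $\lambda_1>0=\lambda_2$, and we argue as in \cite{tib}. All minimizers share $r$ and $v$, and they agree outside $I_0=\{j:|v_j|=\lambda_1/2\}$. Up to signs, the columns of $H$ indexed by $I_0$ lie in one affine hyperplane. Almost surely there are then at most $m$ of them, and they are linearly independent.

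(iii) With probability $1-e^{-cn}$, at least $cn$ entries of the Gaussian vector $H^Td$ exceed $\lambda_1/2+\lambda_2\sqrt P+1$. At each such index, either $\hat x_j=\sqrt P$ or $[H^TH\hat x]_j\ge1$. When $\|H\|\le C$, this gives $\|\hat x\|^2\ge cn$. If $\lambda_1+\lambda_2>0$, then $|v_j|\ge c|\hat x_j|$, and so $\|r\|^2\ge cn$. Otherwise $\delta\ge1$. Gordon's inequality, in the form given in \cite{toh}, states that for independent standard Gaussian vectors $g,h$,
$$\PP\Big[\min_x\|Hx-d\|\le t\Big]\le2\,\PP\Big[\min_x\Big\{\Big\|\frac{\|x\|}{\sqrt n}g-d\Big\|-\frac{h^Tx}{\sqrt n}\Big\}\le t\Big],$$
where both minima are over the box. With probability $1-Ce^{-cn}$, the minimum on the right exceeds $\frac12\sqrt n\min_{0\le\alpha\le\sqrt P}(\sqrt{\alpha^2+\rho}-\alpha)\geq c\sqrt n$.
\end{proof}

\subsection{A bound on the density of the solution}
In this subsection and the next, $\theta=(\alpha,\nu,\kappa)$ is a free positive parameter. Put $\chi=\delta/\kappa-1$, $p=\chi\nu^2-\kappa\alpha^2$ and $h_\theta=(V+\kappa X)/\nu$. Then $X=\eta_\theta(h_\theta)$, where $\eta_\theta$ is the function in \eqref{eq:fp} with $\tau=\nu/\kappa$. Define
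$$A=\frac{X^TX}n,\quad B=\frac{R^TR}n,\quad N=\frac{X^TV}n,\quad U=\frac{V^TV}n,\quad M=\frac{(D-R)^T(D-R)}n,$$
\begin{align*}
2\Lambda_\theta={}&-\delta\log\det\frac A{\alpha^2}-\log\det\frac B{\nu^2}-\tr A^{-1}M-\tr B^{-1}(U-N^TA^{-1}N)\\
&+\frac{\tr(M-2\chi N+\chi^2B)}{\alpha^2}+\frac{\tr(U+2\kappa N+\kappa^2A)}{\nu^2}-2k\kappa\chi .
\end{align*}
Completing the square shows that, for all $M$ and $U$,
\begin{equation}\label{eq:square}
\Lambda_\theta=\frac{\|N-pI\|_F^2}{2\alpha^2\nu^2}\qquad\text{when }A=\alpha^2I\text{ and }B=\nu^2I .
\end{equation}

\begin{lemma}\label{lem:density}
Fix $K\ge1$, $D\in\{\pm\sqrt\rho\}^{m\times k}$ and $\theta\in[1/K,K]^3$. Let $\mathcal B$ be the event that $\|H\|\le K$ and $A,B\succeq I/K$. There is a measure $\M$ on pairs $(h,R)$ with the following properties, where the constants do not depend on $D$ or $\theta$.

(i) Its $h$-marginal is at most $C$ times the standard Gaussian measure.

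(ii) For $k=1$ and $\epsilon\le1$, $\ \M\big[|B-\delta(\rho+\alpha^2)/(1+\chi)^2|>\epsilon\big]\le Ce^{-cn\epsilon^2}$.

(iii) For every Borel set $E$ and every real $\ell$,
$$\PP\big[\mathcal B,\ \Lambda_\theta\le\ell,\ (h_\theta,R,H^\perp)\in E\big]\le n^Ce^{n\ell}\Big(\int\PP_W\big[(h,R,P_R^\perp WP^\perp_{\eta_\theta(h)})\in E\big]\,d\M\Big)^{1/2}.$$
\end{lemma}
\begin{proof}
\underline{Step 1: Change of variables.} The graph of $\partial f$ is a polygonal line. It consists of vertical pieces, on which $x$ is constant, and \emph{free} pieces of slope $\lambda_2$. Equip it with the measure $dv$ on vertical pieces and $dx$ on free pieces, and let $\mathfrak m$ be the product measure on pairs $(X,V)$. Let $J_l$ be the set of free coordinates in column $l$, and $|J|=\sum_l|J_l|$. The map $(X,V)\mapsto h=(V+\kappa X)/\nu$ is a bijection onto $\R^{n\times k}$, and
\begin{equation}\label{eq:dh}
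dh=\nu^{-nk}(\lambda_2+\kappa)^{|J|}\,d\mathfrak m .
\end{equation}
Let $\Xi$ be $\varrho$ times an independent uniform point of the unit ball of $\R^{n\times k}$, and let $\phi_\varrho$ be its density. Add to the $l$-th objective the linear term given by the $l$-th column of $\Xi$. With $R=D-HX$, the perturbed optimality conditions are $H^TR-V=\Xi$, with $(X,V)$ on the graph. For fixed $H$, the left side is piecewise affine in $(X,V)$. Its Jacobian matrix is block triangular, with absolute determinant
$$\mathcal J=\prod_{l=1}^k\det(\lambda_2I+H_{J_l}^TH_{J_l}).$$
Hence every non-negative Borel function $\Phi$ of the perturbed solution and the channel satisfies
\begin{equation}\label{eq:kr}
\E\,\Phi\le\int\E_H\big[\Phi(X,V,H)\,\mathcal J\,\phi_\varrho(V'-V)\big]\,d\mathfrak m,\qquad V':=H^T(D-HX).
\end{equation}

\underline{Step 2: Gaussian conditioning.} Inside the integral, $X$ is deterministic; we will only use $X$ of rank $k$. The matrix $R$ has density
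\begin{equation}\label{eq:d1}
(2\pi)^{-mk/2}(\det A)^{-m/2}\exp\big(-\tfrac n2\tr A^{-1}M\big).
\end{equation}
Given $R$, we have $X^TV'=(D-R)^TR$, while $P_X^\perp V'$ is Gaussian. Its density at the point $P_X^\perp V$ is
\begin{equation}\label{eq:d2}
(2\pi)^{-(n-k)k/2}(\det B)^{-(n-k)/2}\exp\big(-\tfrac n2\tr B^{-1}(U-N^TA^{-1}N)\big).
\end{equation}
Given $(R,V')$, the matrix $H-H^\perp$ is fixed and $H^\perp$ has the law of $P_R^\perp WP_X^\perp$.

\underline{Step 3: The determinant.} Condition on $(R,V')$ and expand
$$\det(\lambda_2I+H_{J_l}^TH_{J_l})=\sum_{\mathcal I\subset J_l}\lambda_2^{|J_l|-|\mathcal I|}\det(H_{\mathcal I}^TH_{\mathcal I}).$$
Only sets of size $j\le m$ contribute. The space $\R^{\mathcal I}$ contains $(j-2k)_+$ orthonormal vectors orthogonal to the columns of $X$ and $V'$, and on these $H$ acts as $P_R^\perp W$. Complete them to an orthonormal basis and apply Gram--Schmidt to the images. On $\{\|H\|\le K\}$ this gives
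$$\det(H_{\mathcal I}^TH_{\mathcal I})\le K^{4k}\prod_{0\le i<j-2k}Y_i/n,$$
where the $Y_i$ are independent chi-square variables with $m-k-i$ degrees of freedom. The moment formula and the arithmetic-geometric mean inequality give $\|Y_i\|_{L^{2k}}\le m+k-1-i\le m+1-i$. The right side therefore has $L^{2k}$ norm at most
$$n^Cn^{-j}\frac{m!}{(m-j)!}\le n^{C'}\kappa^j(1+\chi)^me^{-n\kappa\chi}.$$
Here we used Stirling's bound on $m!$ and $(n\kappa)^{m-j}/(m-j)!\le e^{n\kappa}$. Summing over $\mathcal I$ and applying H\"older's inequality to the $k$ factors yields
\begin{equation}\label{eq:det}
\E\big[\mathcal J^2\mathbf 1_{\{\|H\|\le K\}}\mid R,V'\big]^{1/2}\le n^C(\lambda_2+\kappa)^{|J|}(1+\chi)^{mk}e^{-nk\kappa\chi}.
\end{equation}

\underline{Step 4: Comparison of densities.} Let $\mathcal O$ be the compact set of $(h,R)$ with $A,B\succeq I/(2K)$ and $\tr U+\tr B\le K'$. By Lemma \ref{lem:pre}(i), we can choose the constant $K'$ so that the unperturbed solution lies in the interior of $\mathcal O$ on $\mathcal B$. Let $\mathcal E_\varrho$ be the event that $\|H\|\le K$ and that the perturbed solution lies in $\mathcal O$ and has $\Lambda_\theta\le\ell+1/n$. Let $\mathsf q_\theta$ be the density of $(D-\alpha\tilde g)/(1+\chi)$ for standard Gaussian $\tilde g\in\R^{m\times k}$, and let $\varphi$ denote the standard Gaussian density.

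Take a bounded continuous $F\ge0$ and apply \eqref{eq:kr} to $\mathbf 1_{\mathcal E_\varrho}F(h_\theta,R,H^\perp)$. Use Cauchy--Schwarz conditionally on $(R,V')$, and then \eqref{eq:det}. For fixed $n$ and small $\varrho$, uniformly on $\mathcal O$ and on the support of $\phi_\varrho(V'-V)$, two replacements each cost at most a factor $2$: that of $V'$ by $V$ in the Gaussian density, and that of $(D-R)^TR/n$ by $N$ in $\mathsf q_\theta$. By the definition of $\Lambda_\theta$, the product of \eqref{eq:d1}, \eqref{eq:d2} and the right side of \eqref{eq:det} is at most
$$n^Ce^{n\Lambda_\theta}\,\mathsf q_\theta(R)\,\varphi(h)\,\nu^{-nk}(\lambda_2+\kappa)^{|J|}.$$
Integrating $\phi_\varrho(V'-V)$ over $P_X^\perp V'$ gives $\det(X^TX)^{k/2}\phi_{\varrho,X}(X^TV'-X^TV)$, where $\phi_{\varrho,X}$ is the density of $X^T\Xi$. With \eqref{eq:dh}, we obtain
\begin{gather}
\E[\mathbf 1_{\mathcal E_\varrho}F]\le n^Ce^{n\ell}\int\big(\E_WF(h,R,P_R^\perp WP_X^\perp)^2\big)^{1/2}d\M_\varrho,\label{eq:smooth}\\
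d\M_\varrho=\mathbf 1_{\mathcal O}\ \phi_{\varrho,X}\big((D-R)^TR-X^TV\big)\,\mathsf q_\theta(R)\,\varphi(h)\,dR\,dh .\nonumber
\end{gather}

\underline{Step 5: Bounds on $\M_\varrho$.} Suppose that $R$ has independent Gaussian entries with a common variance in $[c,C]$, and mean proportional to $D$. We claim that $(D-R)^TR$ has a density bounded by a constant. With $Z=R-D/2$,
$$(D-R)^TR=\tfrac14D^TD-Z^TZ+\tfrac12(D^TZ-Z^TD).$$
The antisymmetric part, present only for $k=2$, is a function of $P_DZ$. Its off-diagonal entry is Gaussian with variance at least $c$. Given $P_DZ$, the symmetric part is a translate of $-Z^TP_D^\perp Z$. The latter is, up to sign, a central Wishart matrix with at least $k+1$ degrees of freedom. The Wishart density with exactly $k+1$ degrees of freedom is bounded, and convolution preserves this bound. The claim follows.

Since $\phi_{\varrho,X}$ integrates to one, the claim gives (i) for $\M_\varrho$. For $k=1$ and $|\vartheta|\le c$, the claim also applies to the normalized density proportional to $e^{\vartheta\|R\|^2}\mathsf q_\theta(R)$. Under $\mathsf q_\theta$, the mean of $B$ is $\delta(\rho+\alpha^2)/(1+\chi)^2$, and $\E e^{n\vartheta(B-\E B)}\le e^{Cn\vartheta^2}$. Chernoff's bound gives (ii) for $\M_\varrho$.

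\underline{Step 6: Removal of the perturbation.} Along a sequence $\varrho\to0$, the measures $\M_\varrho$ converge weakly on $\mathcal O$ to a measure $\M$, which inherits (i) and (ii). By compactness of the box and Lemma \ref{lem:pre}(ii), the perturbed solution converges almost surely to the unperturbed one. The projections are continuous on $\mathcal O$. Fatou's lemma, \eqref{eq:smooth} and Cauchy--Schwarz now give
$$\E\big[\mathbf 1_{\mathcal B\cap\{\Lambda_\theta\le\ell\}}F\big]\le n^Ce^{n\ell}\Big(\int\E_WF^2\,d\M\Big)^{1/2}.$$
To obtain (iii), approximate $\mathbf 1_E$ by continuous functions in $L^2$ of the sum of the two finite measures involved.
\end{proof}

\begin{lemma}\label{lem:ab}
For each $k$, part (a) of Theorem \ref{th:comp} implies part (b).
\end{lemma}
\begin{proof}
Take $\theta=(\alpha^\star,\nu^\star,\kappa^\star)$. By \eqref{eq:rel} and the identity $nN=(D-R)^TR$, on $\mathcal G_\epsilon$ the matrices $(A,B,N,U,M)$ are within $C\epsilon$ of
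$$\big(\alpha^2I,\ \nu^2I,\ pI,\ (\nu^2-2\kappa p-\kappa^2\alpha^2)I,\ (\delta\alpha^2+2\chi p-\chi^2\nu^2)I\big).$$
At this point, \eqref{eq:square} shows that $\Lambda_\theta$ and its gradients in $N,U,M$ vanish. Direct differentiation gives
$$2\nabla_A\Lambda_\theta=\frac{\kappa^2\alpha^4-(p-\chi\nu^2)^2}{\alpha^4\nu^2}I=0,\qquad
2\nabla_B\Lambda_\theta=\frac{\chi^2\nu^4-(p+\kappa\alpha^2)^2}{\alpha^2\nu^4}I=0 .$$
Thus $\Lambda_\theta\le C_1\epsilon^2$ on $\mathcal G_\epsilon$ for $\epsilon\le\epsilon_0$. Applying Lemma \ref{lem:density}(i) and (iii) conditionally on $D$, we bound the probability in (b) by
$n^Ce^{-cn\epsilon^2}+n^Ce^{C_1n\epsilon^2}\bar\varpi^{1/2}$.
For $\bar\varpi<1$, choose $C_1n\epsilon^2=\min\{\frac14\log(1/\bar\varpi),C_1n\epsilon_0^2\}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:comp} for one symbol vector}\label{app:one}
Work on the event of Lemma \ref{lem:pre}(iii). The equation $N=(\delta/\kappa-1)B-\kappa A$ has a unique solution $\hat\kappa>0$. The point $\hat\theta=(\sqrt A,\sqrt B,\hat\kappa)$ lies in a fixed compact cube of $(0,\infty)^3$, and $\Lambda_{\hat\theta}=0$ by \eqref{eq:square}. Cover the cube by a grid of mesh $1/n$. The grid point nearest to $\hat\theta$ has $\Lambda_\theta\le C/n$.

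For each grid point $\theta$, let $E_\theta$ be the set where the deviation in Lemma \ref{lem:density}(ii) occurs, or where one of $\|h\|^2/n$, $h^T\eta_\theta(h)/n$, $\|\eta_\theta(h)\|^2/n$ differs from its Gaussian mean by more than $\epsilon$. Then $\M(E_\theta)\le Ce^{-cn\epsilon^2}$. Apply Lemma \ref{lem:density}(iii) with $\ell=C/n$ and sum over the $O(n^3)$ grid points. It is $\epsilon$-likely that $E_\theta$ does not occur at the grid point $\theta$ nearest to $\hat\theta$. Since $N=\nu h_\theta^T\hat x/n-\kappa A$, this gives
$$\alpha^2=\E\eta_\theta(G)^2+O(\epsilon),\qquad\chi\nu=\E[G\eta_\theta(G)]+O(\epsilon),\qquad(1+\chi)^2\nu^2=\delta(\rho+\alpha^2)+O(\epsilon).$$
With $\tau=\nu/\kappa$, the two equations in \eqref{eq:fp} therefore hold up to $O(\epsilon)$. Letting $n\to\infty$ and then $\epsilon\to0$ shows, by compactness, that \eqref{eq:fp} has a solution.

Consider the potential of \cite{ma1}, in the present normalization:
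$$\psi(\tau,\nu)=\frac{\nu\tau\delta}2+\frac{\nu\rho}{2\tau}-\frac{\nu^2}2+\E\min_x\Big\{\frac\nu{2\tau}x^2-\nu Gx+f(x)\Big\}.$$
Its derivatives are
$$\partial_\tau\psi=\frac{\nu}{2\tau^2}\big(\delta\tau^2-\rho-\E\eta_\theta^2\big),\qquad
\partial_\nu\psi=\frac{\delta\tau}2+\frac{\rho+\E\eta_\theta^2}{2\tau}-\nu-\E[G\eta_\theta].$$
They vanish exactly at solutions of \eqref{eq:fp}, and they are $O(\epsilon)$ at our grid point. Since $x^2/\tau$ is jointly convex, $\psi$ is strongly convex in $\tau$ on compact rectangles of $(0,\infty)^2$. It is also strongly concave in $\nu$. The field $(\partial_\tau\psi,-\partial_\nu\psi)$ is therefore strongly monotone on such rectangles. Hence the solution is unique and $\theta=(\alpha^\star,\nu^\star,\kappa^\star)+O(\epsilon)$.

This gives the Gram matrix of $(\hat h,\hat x)$ up to $O(\epsilon)$. That of $(d,\hat g)$ follows from $\|d\|^2=\rho m$, $B=(\nu^\star)^2+O(\epsilon)$ and $d^Tr/n=N+B=\kappa^\star\rho+O(\epsilon)$. Rescaling $\epsilon$ proves (a), and Lemma \ref{lem:ab} gives (b).

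\subsection{Proof of Theorem \ref{th:comp} for two symbol vectors}
\emph{From here on, $\tau,\nu,\kappa,\alpha,\chi$ denote the starred values.}

\begin{lemma}\label{lem:stab}
For a suitable constant $C_2$, the set
$$\mathcal Y_H=\{d:\|\hat x(d)-\hat x(d')\|\le C_2\|d-d'\|\text{ for all }d'\in\R^m\}$$
satisfies $\PP[d\notin\mathcal Y_H]\le n^Ce^{-cn}$ for every fixed $d$ with $\|d\|^2=\rho m$.
\end{lemma}
\begin{proof}
By rotation invariance the probability does not depend on $d$, so we take $d=\sqrt\rho s$. We may assume $\|H\|\le K$. If $\lambda_2>0$, Lemma \ref{lem:pre}(i) suffices. Let $\lambda_2=0$ and put $\mathcal I=\{j:||v_j|-\lambda_1/2|\le\iota\}$. This set is a function of $\hat h$, since $v=\nu\hat h-\kappa\eta(\hat h)$.

The derivative of $\eta$ is $\tau$ on free pieces and zero elsewhere. Gaussian integration by parts and \eqref{eq:fp} show that a Gaussian coordinate is free with probability $\delta-\kappa$. For a small constant $\iota>0$ and Gaussian $h$, we thus have, with probability $1-Ce^{-cn}$,
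$$|\mathcal I|\le(\delta-\kappa/2)n,\qquad\|x_{\mathcal I^c}\|\ge c\|x\|,\qquad x=\eta(h).$$
The second bound holds because a positive fraction of coordinates outside $\mathcal I$ are saturated. It implies $\|P_x^\perp\xi\|\ge c\|\xi\|$ for $\xi\in\R^{\mathcal I}$. Let $\Pi=P^\perp_{[d,r]}$. For fixed $d$, $r$ and such $h$, the restriction of $\Pi W$ to $P_x^\perp\R^{\mathcal I}$ is a Gaussian matrix with at least $m-2$ rows and at most $m-\kappa n/2$ columns. Its least singular value exceeds $c$ with probability $1-Ce^{-cn}$. Since $\Pi H=\Pi H^\perp$, Theorem \ref{th:comp}(b) for $k=1$ gives $\|H\xi\|\ge c\|\xi\|$ on $\R^{\mathcal I}$, with probability $1-n^Ce^{-cn}$.

Now take any $d'$. For $j\notin\mathcal I$, the bound $|v_j-v_j'|\le\iota$ forces $\hat x_j=\hat x_j'$. Hence $\|(\hat x-\hat x')_{\mathcal I^c}\|\le2\sqrt P\|v-v'\|/\iota\le C\|d-d'\|$. Moreover,
$$c\|(\hat x-\hat x')_{\mathcal I}\|\le\|H(\hat x-\hat x')\|+K\|(\hat x-\hat x')_{\mathcal I^c}\|\le C\|d-d'\|,$$
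which proves the lemma.
\end{proof}

To prove (a) for $k=2$, only inner products between the two columns remain. Let $d^1,d^2$ be the targets. It is $\epsilon$-likely that $t=(d^1)^Td^2/(\rho m)$ satisfies $|t|\le\epsilon$. By rotation invariance, the law of the inner products is unchanged if we set $d^2=td^1+\sqrt{1-t^2}\,u$, where $u$ is uniform on the sphere of radius $\sqrt{\rho m}$ in $(d^1)^\perp$ and independent of $H$. Then $\|d^2-u\|\le C\epsilon\sqrt n$.

Fix $d^1$ and $H$ with $\|H\|\le K$. Each inner product in question is an odd function of $d^2$. By Lemma \ref{lem:pre}(i), it is $C\sqrt n$-Lipschitz on the symmetric set $\mathcal Y_H$. Extend it to $\R^m$ with the same constant and take the odd part $F$ of the extension. Then $\E F(u)=0$, and concentration on the sphere gives $|F(u)|\le n\epsilon$ with probability $1-2e^{-cn\epsilon^2}$. Hence $F(d^2)=O(n\epsilon)$. By Lemma \ref{lem:stab}, $F(d^2)$ equals the inner product except with probability $n^Ce^{-cn}$. This proves (a), and Lemma \ref{lem:ab} gives (b). \qed

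\section{Study of the distortion vector}\label{app:vector}
\subsection{Action of the channel on a function of the solution}
\begin{proposition}\label{prop:act}
Let $k\in\{1,2\}$, and let $q,q'\in\R^n$ be Borel functions of $\hat h\in\R^{n\times k}$ with norms at most $C\sqrt n$. Put $a_q=\hat h^Tq/(n\delta\tau)$ and $\gamma_q=X^Tq/(n\alpha^2)$. It is $\epsilon$-likely that
\begin{gather}
Hq=Da_q+\alpha\hat g(\gamma_q-a_q)+H^\perp q+O(\epsilon\sqrt n),\qquad D^T(Hq-Da_q)=O(n\epsilon),\label{eq:act1}\\
\tfrac1m(Hq-Da_q)^T(Hq'-Da_{q'})=\tfrac1n(q-Xa_q)^T(q'-Xa_{q'})+O(\epsilon).\label{eq:act2}
\end{gather}
\end{proposition}
\begin{proof}
The identities $HX=D-R$ and $H^TR=V$ give
\begin{equation}\label{eq:dec}
H=\tfrac1n(D-R)A^{-1}X^T+\tfrac1nRB^{-1}V^TP_X^\perp+H^\perp .
\end{equation}
On $\mathcal G_\epsilon$, using $V^TP_X^\perp=\nu\hat h^TP_X^\perp$ and \eqref{eq:rel}, we find
$$Hq=(D-R)\gamma_q+R\big((1+\chi)a_q-\chi\gamma_q\big)+H^\perp q+O(\epsilon\sqrt n).$$
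Substituting $(1+\chi)R=D-\alpha\hat g$ gives the first formula. By Theorem \ref{th:comp}(b), it is $\epsilon$-likely that
$$D^TH^\perp q=O(n\epsilon),\qquad\tfrac1m(H^\perp q)^TH^\perp q'=\tfrac1nq^TP_X^\perp q'+O(\epsilon),$$
since these are standard bounds for $P_R^\perp WP_X^\perp$ and fixed vectors. As $R^TH^\perp=0$, we also have $\hat g^TH^\perp q=O(n\epsilon)$. The same holds for $q'$. The remaining claims follow from $\mathcal G_\epsilon$ and $q-Xa_q=P_X^\perp q+X(\gamma_q-a_q)+O(\epsilon\sqrt n)$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:vector} and Corollary \ref{cor:emp}}
Write
\begin{equation}\label{eq:w}
e=\hat as+\hat bw,\qquad\hat a=s^Te/m,\qquad\hat b=\|e-\hat as\|/\sqrt m .
\end{equation}
Then $w\perp s$, and $\|w\|^2=m$ if $\hat b>0$. For any orthogonal $O$, replacing $(H,s)$ by $(OH,Os)$ leaves $\hat h,\hat a,\hat b$ unchanged and replaces $w$ by $Ow$.

\begin{proof}[Proof of Theorem \ref{th:vector}]
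Given $(s,\hat h)$, the vector $w$ is uniform on the sphere of radius $\sqrt m$ in $s^\perp$, by invariance under rotations fixing $s$. (In this proof we draw it from that law when $\hat b=0$.) Let $Y$ be chi-square with $m-1$ degrees of freedom, and take $G$ and $Y$ independent of each other and of everything else. Then $g=(Gs+\sqrt Yw)/\sqrt m$ is standard Gaussian and independent of $(s,\hat h)$. The bound $\|g-w\|\le\epsilon\sqrt n$ is $\epsilon$-likely.

The statement is homogeneous in $q$ and trivial when $q=0$, so we may assume $\|q\|=\sqrt n$. Write $a,b$ for $a(\hat h),b(\hat h)$. Proposition \ref{prop:act} with $k=1$ gives $\hat a=\sqrt\rho\,a+O(\epsilon)$ and $\hat b^2=b^2+O(\epsilon)$. On $\mathcal G_\epsilon$,
\begin{equation}\label{eq:nu}
\hat h^T(q-a\hat x)/n=a\,(\nu+O(\epsilon)).
\end{equation}
Hence $|a|\le Cb$ and $1\le b+C|a|\le C'b$. Thus $c\le b\le C$ and $\hat b=b+O(\epsilon)$, which completes the proof.
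\end{proof}

For admissible $T$, Theorem \ref{th:comp}(b) and the proof above show that it is $\epsilon$-likely that
\begin{equation}\label{eq:conc}
|\hat a-\sqrt\rho\,a^\star|+|\hat b-b^\star|\le C\epsilon .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:emp}]
By \eqref{eq:conc}, it is $\epsilon$-likely that $\|e-\sqrt\rho\,a^\star s-b^\star g\|\le C\epsilon\sqrt m$. It remains to bound the $\W_2$ distance between $\hat\mu(g,s)$ and the law of $(G,S)$. Given $s$, this distance is $m^{-1/2}$-Lipschitz in $g$. The empirical law of $j$ standard Gaussian variables has expected squared $\W_2$ error at most $Cj^{-1/2}$ \cite[Theorem 1]{fg}. Applying this to each sign class bounds the conditional mean of the distance by $Cm^{-1/4}+C|m^{-1}\sum_is_i|^{1/2}$. It is therefore $\epsilon$-likely that the distance is at most $C\sqrt\epsilon$.
\end{proof}

\subsection{Two symbol vectors}
Let $T$ be admissible, and use primes for an independent symbol vector $s'$ sent over the same channel. From now on, set $w=0$ when $\hat b=0$. Define the overlaps
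$$o=(t,o_1,o_2,o_3)=\tfrac1m\big(s^Ts',\ w^Ts',\ s^Tw',\ w^Tw'\big).$$

\begin{lemma}\label{lem:over}
For a suitable constant $C_3$ and $\epsilon_n=C_3\sqrt{\log n/n}$, with probability at least $1-Cn^{-10}$,
$$w,w'\ne0,\qquad\|o\|\le\epsilon_n,\qquad|\hat a-\sqrt\rho\,a^\star|+|\hat b-b^\star|\le\epsilon_n .$$
\end{lemma}
\begin{proof}
Let $h,h'$ be independent standard Gaussian vectors. Given $h$ and the magnitudes of the entries of $h'$, the signs of $h'$ are independent and uniform. By the first two conditions of Definition \ref{def:adm} and Hoeffding's inequality, it is $\epsilon$-likely that every inner product between one of $h,\eta(h),T(h)$ and one of $h',\eta(h'),T(h')$ is $O(n\epsilon)$. Theorem \ref{th:comp}(b) transfers this to the two columns of $\hat h$. Apply Proposition \ref{prop:act} with $k=2$ to the two transmitted vectors. The second entry of $a_q$, the first entry of $a_{q'}$ and the right side of \eqref{eq:act2} are $O(\epsilon)$. Hence $s^Ts'$, $e^Ts'$, $s^Te'$ and $e^Te'$ are $O(n\epsilon)$. Conclude with \eqref{eq:conc} and $b^\star>0$, taking for $\epsilon$ a large multiple of $\sqrt{\log n/n}$.
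\end{proof}

\section{Study of the individual users}\label{app:main}
\noindent{\bf Organization of the proof.} Put $u_i=s_iw_i$, so that $s_ie_i=\hat a+\hat bu_i$. We must show that every $u_i$ is nearly standard Gaussian given $H$. A variance bound followed by a union bound cannot do this, since by the proof of Theorem \ref{th:lower} the conditional mean already has variance of order $1/n$. We therefore treat the first two conditional moments separately, as quadratic forms. Once they are removed, the remaining error has mean square $O(\log^2n/n^2)$ per user on average, which can be summed over the users.

\subsection{A randomly rotated cube averages like the sphere}
\begin{lemma}\label{lem:cube}
Let $F$ be square integrable for the uniform probability measure on the sphere of radius $\sqrt m$ in $\R^m$, and let $O$ be Haar orthogonal. Then
$$\E_O\Big(\E_sF(Os)-\int F\Big)^2\le\frac C{m^3}\int F^2 .$$
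\end{lemma}
\begin{proof}
Expand $F=\sum_lF_l$ in spherical harmonics. By the Funk--Hecke formula \cite[Chapter 2]{ah}, the left side equals $\sum_{l\ge1}\|F_l\|_2^2\,\E\mathsf P_l(t)$. Here $t=s^Ts'/m$, and $\mathsf P_l$ is the Gegenbauer polynomial normalized by $\mathsf P_l(1)=1$. Odd $l$ contribute zero by symmetry. So does $l=2$, since $\mathsf P_2(t)=(mt^2-1)/(m-1)$.

The even polynomial $\mathsf P_4$ has leading coefficient $(m+2)(m+4)/(m^2-1)$. It has mean zero when $t$ is a coordinate of a uniform unit vector. That law has the same second moment as ours, and its fourth moment is $3/(m(m+2))$ instead of $(3m-2)/m^3$. Thus $\E\mathsf P_4(t)=O(m^{-3})$.

Finally, Laplace's formula \cite[Chapter 2]{ah} reads $\mathsf P_l(t)=\E_\xi(t+\mathrm i\sqrt{1-t^2}\,\xi)^l$, where $\xi$ is a coordinate of a uniform unit vector of $\R^{m-1}$. The base has modulus at most one. For $l\ge6$ we get $\E|\mathsf P_l(t)|\le\E(t^2+\xi^2)^3\le Cm^{-3}$.
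\end{proof}

\subsection{The first two conditional moments}
\begin{lemma}\label{lem:mom}
$\ \E\max_i\big[(\E_su_i)^2+(\E_su_i^2-1)^2\big]\le C\log^3n/n$.
\end{lemma}
\begin{proof}
The two moments are the diagonal entries of $M_1(H)=\E_s[ws^T]$ and $M_2(H)=\E_s[ww^T]$. The vector $w$ is defined for every $s$ on the sphere of radius $\sqrt m$. Let $\bar M_l(H)$ be the corresponding averages over that sphere. Then $\bar M_l(OH)=O\bar M_l(H)O^T$, whereas $O^TM_l(OH)O$ is the average of the same function over the cube rotated by $O^T$. Since $OH$ has the law of $H$, Lemma \ref{lem:cube} applied to each entry gives
\begin{equation}\label{eq:MM}
\E\|M_l-\bar M_l\|_F^2\le Cm^{-3}m^2=C/m .
\end{equation}
We have $\E\|M_1\|_F^2=m^2\E[to_3]$ and $\E\|M_2\|_F^2=m^2\E o_3^2$. Lemma \ref{lem:over} and \eqref{eq:MM} therefore give $\E\|\bar M_l\|_F^2\le Cm\log m$. Also $\tr\bar M_1=0$, and $\E(1-\tr\bar M_2/m)^2\le\PP[w=0]\le Cn^{-10}$ by rotation invariance.

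Let $Z$ be a fixed matrix with zero trace, $g$ a standard Gaussian vector and $\vartheta=g/\|g\|$. For $j\ge2$, Gaussian hypercontractivity \cite[Chapter 5]{janson} gives $\|g^TZg\|_{L^j}\le(j-1)\|g^TZg\|_{L^2}\le2j\|Z\|_F$. Since $\|g\|$ and $\vartheta$ are independent, $\|\vartheta^TZ\vartheta\|_{L^j}\le2j\|Z\|_F/m$. Apply this to the traceless part of $\bar M_l(H)$ and to the rows of a Haar matrix $O$, with $j=2+\log m$. Bounding a maximum by the $\ell_j$ norm, we obtain
$$\E\max_i\Big([\bar M_l]_{ii}-\frac{\tr\bar M_l}m\Big)^2\le Cm^{2/j}j^2\,\frac{\E\|\bar M_l\|_F^2}{m^2}\le\frac{C\log^3m}m .$$
Together with \eqref{eq:MM}, this proves the lemma.
\end{proof}

\subsection{The remainder}
Work in the Hilbert space $L^2(\R,(1+x^2)\,dx)$. Define the elements
$$\Psi(u)=\big(x\mapsto\mathbf 1_{\{u\le x\}}-\PP[G\le x]\big),\qquad
\tilde\Psi(u)=\Psi(u)-u\,\E[G\Psi(G)]-\tfrac12(u^2-1)\,\E[(G^2-1)\Psi(G)].$$

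\begin{lemma}\label{lem:rem}
$\ \sum_{i=1}^m\E\|\E_s\tilde\Psi(u_i)\|^2\le C\log^2n/n$.
\end{lemma}
\begin{proof}
The sum equals $\sum_i\E\mathsf K(u_i,u_i')$, where $\mathsf K(u,u')=\langle\tilde\Psi(u),\tilde\Psi(u')\rangle$. We have $|\mathsf K(u,u')|\le C(1+u^2)(1+u'^2)$. Under the Gaussian measure, $\tilde\Psi$ is orthogonal to $1,u,u^2$. Hence \emph{$\mathsf K$ is orthogonal under $\N(0,I_2)$ to all polynomials of total degree at most five}. Since $|u_i|\le\sqrt m$, Lemma \ref{lem:over} allows us to restrict to the event where $w,w'\neq0$ and $\|o\|\le\epsilon_n$, at a cost $O(n^{-7})$.

Condition on $H,s,s'$ and replace $H$ by $OH$, where $O$ is Haar among the orthogonal matrices fixing $s$ and $s'$. This preserves the joint law, and it leaves $o$ unchanged. Fix $i$ and put $\varsigma_i=s_is_i'$. Multiplying $(s,w)$ by $s_i$ and $(s',w')$ by $s_i'$ reduces to the case $s_i=s_i'=1$ and replaces $o$ by $\varsigma_io$. In that case, splitting $w,w'$ and the $i$-th basis vector along $\mathrm{span}(s,s')$ and its complement shows that $(u_i,u_i')$ has the law of $\mathsf m+\Sigma^{1/2}\zeta$, with
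$$\mathsf m=\frac{(o_1,o_2)}{1+t},\qquad
\Sigma=\Big(1-\frac2{m(1+t)}\Big)\left[\begin{pmatrix}1&o_3\\o_3&1\end{pmatrix}-\frac1{1-t^2}\begin{pmatrix}o_1^2&-to_1o_2\\-to_1o_2&o_2^2\end{pmatrix}\right].$$
Here $\zeta$ consists of two coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\R^{m-2}$. Its density is
$$\frac{m-4}{2\pi m}\Big(1-\frac{\|\zeta\|^2}m\Big)_+^{(m-6)/2}=\varphi(\zeta)\Big(1+\frac{-4+3\|\zeta\|^2-\|\zeta\|^4/4}m\Big)+O\big(m^{-2}e^{-\|\zeta\|^2/8}\big).$$
For $\|\zeta\|^2\le\sqrt m$ this follows by expanding the logarithm. For larger $\zeta$, both main terms are within the error bound.

Now expand the density of $\mathsf m+\Sigma^{1/2}\zeta$ in $(o,1/m)$ around zero. Each derivative with respect to $\mathsf m$ or $\Sigma$ raises the degree of the polynomial multiplying the Gaussian by at most two. Restoring the sign $\varsigma_i$, the density of $(u_i,u_i')$ at $z\in\R^2$ is
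$$\varphi(z)\sum_{j+2l\le3}\varsigma_i^{\,j}\,m^{-l}\,p_{jl}(o;z)+O\big(\epsilon_n^4e^{-\|z\|^2/16}\big).$$
The polynomial $p_{jl}$ does not depend on $i$. It is homogeneous of degree $j$ in $o$ and has degree at most $2j+4l$ in $z$.

Integrate against $\mathsf K$. The terms with $j+2l\le2$ have degree at most four and vanish. The terms with $j+2l=3$ have $j$ odd. They contribute $\varsigma_i\Theta$, where $\Theta=O(\epsilon_n^3)$ does not depend on $i$. Since $\sum_i\varsigma_i=mt=O(m\epsilon_n)$, the sum over $i$ is $O(m\epsilon_n^4)=O(\log^2n/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
Let $\tilde\mu_i$ be the law of $u_i$ given $H$. The $\W_1$ distance on $\R$ is the $L^1$ distance between distribution functions. Cauchy--Schwarz therefore gives
$$\W_1(\tilde\mu_i,\N(0,1))\le\sqrt\pi\,\|\E_s\Psi(u_i)\|\le C\big(\|\E_s\tilde\Psi(u_i)\|+|\E_su_i|+|\E_su_i^2-1|\big).$$
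By Lemmas \ref{lem:mom} and \ref{lem:rem}, the maximum over $i$ has mean square at most $C\log^3n/n$.

Let $\Delta_i^2=\E_s(s_ie_i-\sqrt\rho\,a^\star-b^\star u_i)^2$. The integrand is at most $2\epsilon_n^2(1+u_i^2)$ when the last bound of Lemma \ref{lem:over} holds, and it is always at most $Cn(1+\|H\|^2)$. Lemma \ref{lem:mom} gives $\E\max_i\E_su_i^2\le C$. Hence $\E\max_i\Delta_i^2\le C\epsilon_n^2$. Finally, the triangle inequality gives
$$\W_1(\mu_i,\N^\star)\le\Delta_i+b^\star\W_1(\tilde\mu_i,\N(0,1)),\qquad|b_i-b^\star|\le\Delta_i+b^\star|\E_su_i^2-1|,$$
and the theorem follows. \qed

\section{Proof of the lower bound}\label{app:lower}
We correlate the gain of a user with the strength of its channel. Put $\Gamma_i=\E_s[s_ie_i]-\sqrt\rho\,a^\star$ and $\mathsf S=HH^T-I$. Then $|\Gamma_i|\le\W_1(\mu_i,\N^\star)$ and $\E\mathsf S_{ii}^2=2/n$. By Cauchy--Schwarz, Theorem \ref{th:lower} follows once we show that
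\begin{equation}\label{eq:cov}
\E[\mathsf S_{11}\Gamma_1]=\frac{2\sqrt\rho\,\kappa a^\star+o(1)}{\delta n}.
\end{equation}

Let $e_\perp=e-\hat as$. Replace $H$ by $OH$, where $O$ is Haar among the orthogonal matrices fixing $s$. The $i$-th row of $O$ is $\vartheta=s_is/m+\xi$, where $\xi$ is symmetric with covariance $P_s^\perp/m$. Thus $\E_O[(\vartheta^T\mathsf S\vartheta)\,s_i\vartheta^Te_\perp]=2s^T\mathsf Se_\perp/m^2$. Since the users are exchangeable,
$$\E[\mathsf S_{11}\Gamma_1]=\E\Big[\frac{\tr\mathsf S}m(\hat a-\sqrt\rho\,a^\star)\Big]+\frac2{m^2\sqrt\rho}\,\E[d^THH^Te_\perp].$$
The first term is $o(1/n)$, because $\tr\mathsf S/m$ has $L^2$ norm $O(1/n)$ and $\hat a\to\sqrt\rho\,a^\star$ in $L^2$. Also $|d^THH^Te_\perp|\le Cn\|H\|^3$. It therefore suffices to prove that $d^THH^Te_\perp/n\to\delta\kappa\rho a^\star$ in probability.

Take $k=1$, $a=a_q$ and $\gamma=\gamma_q$. Write $\simeq$ for equality up to an error that, in probability, is $o(n)$ for scalars and $o(\sqrt n)$ in norm for vectors. Theorem \ref{th:comp}(a) and \eqref{eq:rel} give
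$$d^Tr\simeq n\kappa\rho,\qquad\|P_r^\perp d\|^2\simeq n\rho\alpha^2/\tau^2,\qquad P_{\hat x}^\perp v\simeq\nu\hat h-\chi\nu^2\hat x/\alpha^2 .$$
Substituting in \eqref{eq:dec}, the terms in $\hat x$ cancel and
\begin{equation}\label{eq:Htd}
H^Td\simeq\frac\rho\tau\hat h+(H^\perp)^Td .
\end{equation}
For the first term, apply Proposition \ref{prop:act} with $q'=\hat h\,\mathbf 1_{\{\|\hat h\|^2\le2n\}}$, and use \eqref{eq:nu}:
\begin{equation}\label{eq:l1}
(H\hat h)^Te_\perp\simeq\delta\Big(\hat h-\frac{\hat x}{\delta\tau}\Big)^T(q-a\hat x)\simeq n\Big(\delta\nu a-\frac{\alpha^2(\gamma-a)}\tau\Big).
\end{equation}
For the second term, Theorem \ref{th:comp}(b) gives
$$d^TH^\perp v\simeq0,\qquad\|(H^\perp)^Td\|^2\simeq\|P_r^\perp d\|^2,\qquad d^TH^\perp(H^\perp)^TH^\perp q\simeq0 .$$
The first two are standard for a fresh matrix. The third expression is an odd function of $W$ that is $Cn$-Lipschitz on $\{\|W\|\le K\}$, so it too concentrates with exponential tails. By \eqref{eq:dec}, $H(H^\perp)^Td\simeq H^\perp(H^\perp)^Td$. By \eqref{eq:act1}, $e_\perp\simeq\alpha(\gamma-a)\hat g+H^\perp q$, and $\alpha(H^\perp)^T\hat g=(H^\perp)^Td$. Hence
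\begin{equation}\label{eq:l2}
\big(H(H^\perp)^Td\big)^Te_\perp\simeq n(\gamma-a)\rho\alpha^2/\tau^2 .
\end{equation}
Combining \eqref{eq:Htd}--\eqref{eq:l2} gives $d^THH^Te_\perp\simeq n\delta\kappa\rho a$. Since $a\to a^\star$ in probability, \eqref{eq:cov} follows. \qed

\end{document}
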